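\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[authoryear,round]{natbib}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem*{cvar}{Assumption CVAR}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newtheorem*{notation}{Notation}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\jsr}{\rho_{\mathrm{JSR}}}
\newcommand{\bal}{\boldsymbol{\alpha}}
\newcommand{\bbe}{\boldsymbol{\beta}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bze}{\boldsymbol{\zeta}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bg}{\boldsymbol{g}}
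\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\spn}{\operatorname{sp}}

\title{Common Trends in Nonlinear Structural VARs:\\
A Short Proof of the Representation Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Duffy and Mavroeidis (2024) obtained a Granger--Johansen representation for additively time-separable nonlinear structural VARs. The difficult part of their theorem is that the map from the variables to their common trends and equilibrium errors is a homeomorphism. Their proof of this passes through four auxiliary lemmas and, implicitly, Brouwer's invariance of domain. We give a short proof of the whole theorem, under the same assumptions, that needs none of these. The idea is that the VAR inverts the map by itself: with a suitable intercept and starting point, and no shocks, it converges geometrically to the preimage of any prescribed point. The bound that makes the equilibrium errors stable therefore also delivers the homeomorphism, together with an algorithm for computing its inverse.
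\end{abstract}

\tableofcontents

\section{Introduction}

The long-run analysis of the linear structural VAR,
\begin{equation}
\Phi_0 z_t=c+\sum_{i=1}^k\Phi_i z_{t-i}+u_t, \label{eq:lin}
\end{equation}
rests on the Granger--Johansen representation theorem \citep{EG87,Joh91}. That theorem amounts to a change of coordinates, after which the $p$ series in $z_t$ become $q$ stochastic trends and $r=p-q$ stable equilibrium errors. It shows which shocks have lasting effects, and so supports identification schemes such as those of \citet{BQ89} and \citet{KPSW91}.

Early nonlinear versions allowed nonlinear adjustment towards linear equilibrium relations \citep[e.g.][]{Saik05,KR10}. Nonlinear equilibrium relations were accommodated by \citet{DMW23}, in a piecewise linear model with two regimes. \citet{DM24}, henceforth DM, then treated a general class in which each term $\Phi_i z_{t-i}$ of \eqref{eq:lin}, including that on the left, is replaced by a function $f_i(z_{t-i})$. Subsequent work has addressed inference on the number of trends \citep{DJ26} and identification \citep{DM26}. We know of no other proof of DM's representation theorem, their Theorem~3.1.

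In DM's setting the change of coordinates is a nonlinear map $\chi:\R^p\to\R^p$, and the main task is to show that it is a homeomorphism. They do this before considering any path of the model. They reduce to the case where $f_0$ is the identity, and bound the inverses of a family of block matrices, using a factorisation, an adapted norm and a Neumann series. From this they deduce two-sided Lipschitz bounds on $\chi$, and conclude that $\chi$ is a homeomorphism. The last inference is correct in $\R^p$, but its surjectivity part rests on a topological result, invariance of domain, that is left implicit.

This paper reverses the order of the argument. The formula for $\chi(z_t)$ follows by telescoping, and does not require $\chi$ to be invertible. Moreover, it holds for \emph{every} admissible intercept and \emph{every} initial condition. The intercept fixes the $r$ equilibrium coordinates of the limit of the unshocked path, and the initial condition fixes its $q$ trend coordinates. Between them, they can steer $\chi(z_t)$ to any $y\in\R^p$. The limit of $z_t$ is then a preimage of $y$, and is continuous in $y$ because the convergence is locally uniform. Injectivity comes down to the fact that a stable matrix has no unit eigenvalue.

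Section~\ref{sec:model} sets out the model. Section~\ref{sec:rep} states the theorem, and compares the two proofs. Section~\ref{sec:cons} records two by-products of the new argument, and Section~\ref{sec:concl} offers a closing comment. The complete proof of the theorem is in Appendix~\ref{app:main}, and those of the corollaries are in Appendix~\ref{app:cor}.

\begin{notation}
We write $(a,b)$ for the column vector obtained by stacking $a$ on $b$, $\spn A$ for the column span of $A$, and $\Delta a_t\coloneqq a_t-a_{t-1}$. Vectors carry the Euclidean norm, and matrices the operator norm. Given $\alpha\in\R^{p\times r}$ of rank $r$, we put $q\coloneqq p-r$, fix any $\alpha_\perp\in\R^{p\times q}$ of rank $q$ with $\alpha_\perp^\T\alpha=0$, and set $\bar\alpha_\perp\coloneqq\alpha_\perp(\alpha_\perp^\T\alpha_\perp)^{-1}$. Empty sums are zero and blocks of dimension zero are omitted, so that all $k\geq1$ and $r\in\{0,\dots,p\}$ are treated together.
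\end{notation}

\section{Model}\label{sec:model}

\subsection{Framework}

Consider the nonlinear VAR($k$)
\begin{equation}
f_0(z_t)=c+\sum_{i=1}^k f_i(z_{t-i})+u_t, \label{eq:var}
\end{equation}
in which each $f_i:\R^p\to\R^p$ is normalised by $f_i(0)=0$. All results are pathwise, so $\{u_t\}$ may be any sequence in $\R^p$. Following DM, put
\[
g_j\coloneqq-\sum_{i=j+1}^k f_i\quad(0\leq j\leq k),\qquad
\bg\coloneqq(g_1,\dots,g_{k-1}),\qquad
\pi\coloneqq-f_0-g_0,
\]
and summarise the lags by
\begin{equation}
\zeta_{j,t}\coloneqq\sum_{i=j}^{k-1}g_i(z_{t-i+j})\quad(1\leq j\leq k),\qquad
\bze_t\coloneqq(\zeta_{1,t},\dots,\zeta_{k-1,t}). \label{eq:zeta}
\end{equation}
In particular, $g_k=0$ and $\zeta_{k,t}=0$.

Let $\alpha\in\R^{p\times r}$ have rank $r$, and let $m\coloneqq r+p(k-1)$. We shall need four of DM's block matrices, which are most easily described by their action. For $v\in\R^r$, $x\in\R^p$ and $\bze=(\zeta_1,\dots,\zeta_{k-1})\in\R^{p(k-1)}$, with $\zeta_k\coloneqq0$, they are given by
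\begin{align*}
D\bze&\coloneqq(\zeta_2-\zeta_1,\dots,\zeta_k-\zeta_{k-1}), &
S_\chi^\T(v,\bze)&\coloneqq\Bigl(-\alpha_\perp^\T\sum_{j=1}^{k-1}\zeta_j,\ v\Bigr),\\
\bal(v,\bze)&\coloneqq(\alpha v+\zeta_1,\ \bze), &
\bal_\perp^\T(x,\bze)&\coloneqq\alpha_\perp^\T(x-\zeta_1).
\end{align*}
The matrix $D$ is invertible, being triangular with $-1$ on its diagonal. Since $\alpha_\perp^\T(x-\zeta_1)=0$ exactly when $x=\alpha v+\zeta_1$ for some $v$, we have
\begin{equation}
\ker\bal_\perp^\T=\spn\bal. \label{eq:ker}
\end{equation}

\subsection{Assumptions}

For a bounded set $\A$ of square matrices, let $\A^t$ be the set of products of $t$ of its members. The joint spectral radius of $\A$ is $\jsr(\A)\coloneqq\limsup_{t\to\infty}\sup_{A\in\A^t}\rho(A)^{1/t}$, where $\rho(A)$ is the spectral radius. The following is the class in DM's Definition~2.1.

\begin{defn}\label{def:class}
The model \eqref{eq:var} is in class $\M_r$ if:
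\begin{enumerate}[label=($\M$.\roman*),leftmargin=1.7cm]
\item\label{m1} $f_0$ is a homeomorphism of $\R^p$ onto itself;
\item\label{m2} $c=\alpha\mu$ and $\pi=\alpha\theta$, for some $\alpha\in\R^{p\times r}$ of rank $r$, $\mu\in\R^r$ and $\theta:\R^p\to\R^r$;
\item\label{m3} for the map $F:\R^{kp}\to\R^m$ defined by
\begin{equation}
F(f_0(z),\bze)\coloneqq(\theta(z),\ \bg(z)+D\bze), \label{eq:F}
\end{equation}
there is a closed and bounded set $\B\subset\R^{kp\times m}$ such that every pair $\bx,\bx'\in\R^{kp}$ satisfies
\begin{equation}
F(\bx)-F(\bx')=\bbe^\T(\bx-\bx')\quad\text{for some }\bbe\in\B, \label{eq:secant}
\end{equation}
and $\A\coloneqq\{I_m+\bbe^\T\bal\mid\bbe\in\B\}$ has $\jsr(\A)<1$.
\end{enumerate}
\end{defn}

\begin{cvar}
The model \eqref{eq:var} is in class $\M_r$, and generates $z_t$ for $t\geq1$ from arbitrary initial values $\vec z_0=(z_0,\dots,z_{1-k})$.
\end{cvar}

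\begin{rem}\label{rem:class}
(i). The map $F$ is the one written by DM as $(\boldsymbol\theta\circ f_0^{-1})(z)+\boldsymbol D_0\boldsymbol z$. It is Lipschitz, by \eqref{eq:secant}, with constant $\bar b\coloneqq\sup_{\bbe\in\B}\|\bbe\|$.

(ii). Neither \ref{m1} nor \ref{m3} involves $\mu$. Replacing $\mu$ by any other element of $\R^r$ thus gives another model in $\M_r$, with the same $\alpha$, $\theta$, $F$ and $\B$. This freedom is what our proof exploits.

(iii). The only outside result we use is that the spectral and norm definitions of the joint spectral radius agree: for every bounded set of square matrices, $\jsr(\A)=\lim_{t\to\infty}\sup_{A\in\A^t}\|A\|^{1/t}$ \citep{BW92}. Fixing $\lambda\in(\jsr(\A),1)$, we therefore have a $C\in[1,\infty)$ such that
\begin{equation}
\|A_t\cdots A_1\|\leq C\lambda^t\quad\text{for all }t\geq0\text{ and }A_1,\dots,A_t\in\A. \label{eq:prod}
\end{equation}
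DM rely on the same fact, for which they cite \citet{Jun09}.
\end{rem}

\section{The representation theorem}\label{sec:rep}

The nonlinear change of coordinates is
\begin{equation}
\chi(z)\coloneqq\begin{bmatrix}\psi(z)\\ \theta(z)\end{bmatrix},\qquad
\psi(z)\coloneqq\alpha_\perp^\T\Bigl[f_0(z)-\sum_{i=1}^{k-1}g_i(z)\Bigr], \label{eq:chi}
\end{equation}
where $\psi$ carries the common trends and $\theta$ the equilibrium errors. It does not depend on $\mu$. Define also
\[
\bar h(\vec z_0)\coloneqq f_0(z_0)-\sum_{i=1}^{k-1}g_i(z_{-i}),\qquad
\bxi_t\coloneqq\begin{bmatrix}\mu+\theta(z_t)\\ \Delta\bze_t\end{bmatrix},
\]
and pad $\mu$ and $u_t$ with zeros to obtain $\bmu\coloneqq(\mu,0)\in\R^m$ and $\bu_t\coloneqq(u_t,0)\in\R^{kp}$. Stability is understood as in DM's Definition~3.1.

\begin{defn}
A recursion $w_t=c_t+A_tw_{t-1}+B_tv_t$ is \emph{exponentially stable} if $c_t$ and $B_t$ range over bounded sets, and $\|A_t\cdots A_1\|\leq C\lambda^t$ for all $t$, for some $C<\infty$ and $\lambda\in[0,1)$.
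\end{defn}

\begin{thm}[DM, Theorem~3.1]\label{thm:main}
Under Assumption CVAR, the map $\chi:\R^p\to\R^p$ is a homeomorphism, and for all $t\geq1$,
\begin{equation}
z_t=\chi^{-1}\left(\begin{bmatrix}\alpha_\perp^\T\bar h(\vec z_0)+\alpha_\perp^\T\sum_{s=1}^t u_s\\ -\mu\end{bmatrix}+S_\chi^\T\bxi_t\right). \label{eq:rep}
\end{equation}
Moreover, $\bxi_t=\bmu+F(f_0(z_t),\bze_{t-1})$, and there are $\bbe_t\in\B$ for which $\bxi_t$ obeys the exponentially stable recursion
\begin{equation}
\bxi_t=(I_m+\bbe_t^\T\bal)\bxi_{t-1}+\bbe_t^\T\bu_t. \label{eq:xi}
\end{equation}
\end{thm}

The proof turns on one family of paths. For $y=(y_1,y_2)\in\R^q\times\R^r$, let $z_t(y)$ denote the solution of \eqref{eq:var} when
\begin{equation}
c=-\alpha y_2,\qquad z_0=f_0^{-1}(\bar\alpha_\perp y_1),\qquad z_{-1}=\dots=z_{1-k}=0,\qquad u_t\equiv0. \label{eq:steer}
\end{equation}
These choices make the vector in square brackets in \eqref{eq:rep} equal to $y$, and make $\bxi_t$ decay geometrically. We shall \emph{construct} $\chi^{-1}(y)$ as $\lim_{t\to\infty}z_t(y)$.

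\begin{rem}
(i). DM's proof uses their Lemma~2.1 and Lemmas~B.1--B.4. What we need of the first is derived in the opening lines of Appendix~\ref{app:main}. The substantive work of the others is avoided: there is no reduction to $f_0=I_p$, no uniform bound on matrix inverses, no adapted norm, no lower Lipschitz bound, and no invariance of domain. (The bi-Lipschitz estimate in their Lemma~B.4 is not part of the theorem, and we do not reprove it.)

(ii). Several ingredients are inherited. The lag summary $\bze_t$, the derivation of \eqref{eq:xi} from \eqref{eq:secant}, and the pairing of $z$ with $-D^{-1}\bg(z)$ in the proof of injectivity are all DM's. Premultiplying an error correction equation by $\alpha_\perp^\T$ and by $\beta^\T$ is the standard method in the linear case (\citealp[Ch.~4]{Joh95}; \citealp{Han05}).

(iii). Inverting a map by successive approximation is also classical \citep{Ban22}; for a global inverse function theorem of that kind, see \citet[Thm.~2.3.42]{GN26}. Reading a trend as the limit of a forecast path goes back to \citet{BN81}. Closest to our construction is DM's Theorem~4.1, which deduces the convergence of unshocked paths \emph{from} the invertibility of $\chi$. The contribution here is to prove that convergence first and, by varying the intercept as well as the initial condition, to obtain invertibility from it.
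\end{rem}

\section{Consequences of the proof}\label{sec:cons}

\subsection{Computing the inverse}

DM express the attractor space and the long-run multipliers of the model through $\chi^{-1}$, for which there may be no closed form. The proof shows that it can be evaluated at any point by simulating the VAR.

\begin{cor}\label{cor:rate}
For a model in $\M_r$, and $\lambda$ as in \eqref{eq:prod}, there is a $K<\infty$ such that
\[
\|f_0(z_t(y))-f_0(\chi^{-1}(y))\|\leq K\lambda^t\|y\|\quad\text{for all }y\in\R^p\text{ and }t\geq0.
\]
\end{cor}

\subsection{The role of dimension}

In infinite dimensions, two-sided Lipschitz bounds do not imply surjectivity: the right shift on $\ell^2$ is an isometry that is not onto. Our argument is unaffected, which confirms that it makes no concealed use of invariance of domain.

\begin{cor}\label{cor:hilbert}
Replace $\R^p$, $\R^r$ and $\R^q$ by real Hilbert spaces, matrices by bounded operators, and transposes by adjoints. Suppose that $\alpha$ and $\alpha_\perp$ are bounded below, with ranges that are orthogonal complements, and assume \eqref{eq:prod}, for some $\lambda\in(0,1)$, in place of $\jsr(\A)<1$. Then Theorem~\ref{thm:main} continues to hold.
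\end{cor}

\section{Conclusion}\label{sec:concl}

The two assertions of the nonlinear Granger--Johansen theorem, that the equilibrium errors are stable and that the change of coordinates is invertible, have a single source in the product bound \eqref{eq:prod}. Once the first has been proved for all intercepts and initial conditions, the second requires little more than summing a geometric series.

\begin{thebibliography}{99}

\bibitem[Banach(1922)]{Ban22}
\textsc{Banach, S.} (1922): ``Sur les op\'erations dans les ensembles abstraits et leur application aux \'equations int\'egrales,'' \emph{Fundamenta Mathematicae}, 3, 133--181.

\bibitem[Berger and Wang(1992)]{BW92}
\textsc{Berger, M.~A. and Y.~Wang} (1992): ``Bounded semigroups of matrices,'' \emph{Linear Algebra and its Applications}, 166, 21--27.

\bibitem[Beveridge and Nelson(1981)]{BN81}
\textsc{Beveridge, S. and C.~R. Nelson} (1981): ``A new approach to decomposition of economic time series into permanent and transitory components with particular attention to measurement of the `business cycle','' \emph{Journal of Monetary Economics}, 7, 151--174.

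\bibitem[Blanchard and Quah(1989)]{BQ89}
\textsc{Blanchard, O.~J. and D.~Quah} (1989): ``The dynamic effects of aggregate demand and supply disturbances,'' \emph{American Economic Review}, 79, 655--673.

\bibitem[Duffy and Jiao(2026)]{DJ26}
\textsc{Duffy, J.~A. and X.~Jiao} (2026): ``Inference on common trends in a cointegrated nonlinear SVAR,'' \emph{Oxford Bulletin of Economics and Statistics}, 88, 658--676.

\bibitem[Duffy and Mavroeidis(2024)]{DM24}
\textsc{Duffy, J.~A. and S.~Mavroeidis} (2024): ``Common trends and long-run identification in nonlinear structural VARs,'' arXiv:2404.05349, version of September 2024.

\bibitem[Duffy and Mavroeidis(2026)]{DM26}
\textsc{Duffy, J.~A. and S.~Mavroeidis} (2026): ``Identification in (endogenously) nonlinear SVARs is easier than you think,'' arXiv:2604.07718.

\bibitem[Duffy et~al.(2023)]{DMW23}
\textsc{Duffy, J.~A., S.~Mavroeidis, and S.~Wycherley} (2023): ``Cointegration with occasionally binding constraints,'' arXiv:2211.09604, version of July 2023.

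\bibitem[Engle and Granger(1987)]{EG87}
\textsc{Engle, R.~F. and C.~W.~J. Granger} (1987): ``Co-integration and error correction: representation, estimation, and testing,'' \emph{Econometrica}, 55, 251--276.

\bibitem[Gl\"ockner and Neeb(2026)]{GN26}
\textsc{Gl\"ockner, H. and K.-H. Neeb} (2026): \emph{Infinite-Dimensional Lie Groups}, arXiv:2602.12362.

\bibitem[Hansen(2005)]{Han05}
\textsc{Hansen, P.~R.} (2005): ``Granger's representation theorem: a closed-form expression for I(1) processes,'' \emph{Econometrics Journal}, 8, 23--38.

\bibitem[Johansen(1991)]{Joh91}
\textsc{Johansen, S.} (1991): ``Estimation and hypothesis testing of cointegration vectors in Gaussian vector autoregressive models,'' \emph{Econometrica}, 59, 1551--1580.

\bibitem[Johansen(1995)]{Joh95}
\textsc{Johansen, S.} (1995): \emph{Likelihood-Based Inference in Cointegrated Vector Autoregressive Models}, Oxford University Press.

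\bibitem[Jungers(2009)]{Jun09}
\textsc{Jungers, R.~M.} (2009): \emph{The Joint Spectral Radius: Theory and Applications}, Springer.

\bibitem[King et~al.(1991)]{KPSW91}
\textsc{King, R.~G., C.~I. Plosser, J.~H. Stock, and M.~W. Watson} (1991): ``Stochastic trends and economic fluctuations,'' \emph{American Economic Review}, 81, 819--840.

\bibitem[Kristensen and Rahbek(2010)]{KR10}
\textsc{Kristensen, D. and A.~Rahbek} (2010): ``Likelihood-based inference for cointegration with nonlinear error-correction,'' \emph{Journal of Econometrics}, 158, 78--94.

\bibitem[Saikkonen(2005)]{Saik05}
\textsc{Saikkonen, P.} (2005): ``Stability results for nonlinear error correction models,'' \emph{Journal of Econometrics}, 127, 69--81.

\end{thebibliography}

\appendix

\section{Proof of the representation theorem}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\bx_t\coloneqq(f_0(z_t),\bze_{t-1})$ for $t\geq0$.

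\medskip
\textbf{(i). The recursion for $\bxi_t$.} Since $f_i=g_i-g_{i-1}$ for $1\leq i\leq k$, and $-g_0=f_0+\alpha\theta$,
\[
\sum_{i=1}^k f_i(z_{t-i})=\zeta_{1,t-1}-\zeta_{1,t-2}-g_0(z_{t-1})=\Delta\zeta_{1,t-1}+f_0(z_{t-1})+\alpha\theta(z_{t-1}).
\]
So \eqref{eq:var} reads $\Delta f_0(z_t)=\alpha[\mu+\theta(z_{t-1})]+\Delta\zeta_{1,t-1}+u_t$. Also $\zeta_{j,t}=g_j(z_t)+\zeta_{j+1,t-1}$ for $j<k$ by \eqref{eq:zeta}, that is, $\Delta\bze_t=\bg(z_t)+D\bze_{t-1}$. By the definitions of $\bal$ and $F$, these two relations say that
\begin{equation}
\Delta\bx_t=\bal\bxi_{t-1}+\bu_t\quad(t\geq1),\qquad\qquad \bxi_t=\bmu+F(\bx_t)\quad(t\geq0). \label{eq:state}
\end{equation}
By the second equation and \eqref{eq:secant}, $\Delta\bxi_t=\bbe_t^\T\Delta\bx_t$ for some $\bbe_t\in\B$. Substituting the first equation gives \eqref{eq:xi}, which is exponentially stable by \eqref{eq:prod} and the boundedness of $\B$.

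\medskip
\textbf{(ii). The formula for $\chi(z_t)$.} Take any $\bx=(f_0(z),\bze)$. The blocks of $\bg(z)+D\bze$ sum to $\sum_{j=1}^{k-1}g_j(z)-\zeta_1$, and hence
\begin{equation}
\chi(z)=\begin{bmatrix}\alpha_\perp^\T[f_0(z)-\zeta_1]\\0\end{bmatrix}
+\begin{bmatrix}-\alpha_\perp^\T[\sum_{j=1}^{k-1}g_j(z)-\zeta_1]\\ \theta(z)\end{bmatrix}
=\begin{bmatrix}\bal_\perp^\T\bx\\0\end{bmatrix}+S_\chi^\T F(\bx). \label{eq:static}
\end{equation}
Setting $\bze=0$ shows that $\chi$ is continuous, because $f_0$ and $F$ are. Next, $\bal_\perp^\T\Delta\bx_t=\alpha_\perp^\T u_t$ by \eqref{eq:state} and \eqref{eq:ker}, while $\bal_\perp^\T\bx_0=\alpha_\perp^\T\bar h(\vec z_0)$. Evaluating \eqref{eq:static} at $\bx_t$, where $F(\bx_t)=\bxi_t-\bmu$, therefore gives
\begin{equation}
\chi(z_t)=\begin{bmatrix}\alpha_\perp^\T\bar h(\vec z_0)+\alpha_\perp^\T\sum_{s=1}^t u_s\\ -\mu\end{bmatrix}+S_\chi^\T\bxi_t. \label{eq:forward}
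\end{equation}
This is \eqref{eq:rep}, once $\chi$ is known to be invertible.

\medskip
\textbf{(iii). $\chi$ has a continuous right inverse.} Consider the path $z_t(y)$ defined by \eqref{eq:steer}, which exists by \ref{m1}. By Remark~\ref{rem:class}(ii), steps (i) and (ii) apply to it, with $\mu=-y_2$, $\bx_0(y)=(\bar\alpha_\perp y_1,0)$ and $\alpha_\perp^\T\bar h(\vec z_0)=y_1$. As there are no shocks, \eqref{eq:forward}, \eqref{eq:state}, and \eqref{eq:xi} with \eqref{eq:prod} give respectively
\begin{equation}
\chi(z_t(y))=y+S_\chi^\T\bxi_t(y),\qquad
\Delta\bx_{t+1}(y)=\bal\bxi_t(y),\qquad
\|\bxi_t(y)\|\leq C\lambda^t\|\bxi_0(y)\|. \label{eq:three}
\end{equation}
Here $\bxi_t(y)=F(\bx_t(y))-(y_2,0)$, with $F$ Lipschitz. Thus each $\bx_t(\cdot)$ is continuous, by induction on $t$, and $\bxi_0(\cdot)$ is bounded on bounded sets. By \eqref{eq:three}, the increments of $\bx_t(y)$ are dominated on each bounded set of $y$ by a convergent geometric series, so $\bx_t(\cdot)$ converges to a continuous limit. Applying $f_0^{-1}$ to its first block, we find that $\sigma(y)\coloneqq\lim_{t\to\infty}z_t(y)$ exists and is continuous in $y$. Letting $t\to\infty$ in the first relation of \eqref{eq:three} yields $\chi(\sigma(y))=y$.

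\medskip
\textbf{(iv). $\chi$ is injective.} Suppose $\chi(z)=\chi(z')$. Put $\bx\coloneqq(f_0(z),-D^{-1}\bg(z))$, and define $\bx'$ likewise from $z'$. Then $F(\bx)=(\theta(z),0)=F(\bx')$, so \eqref{eq:static} gives $\bal_\perp^\T(\bx-\bx')=0$. By \eqref{eq:ker}, $\bx-\bx'=\bal w$ for some $w\in\R^m$, and then by \eqref{eq:secant}, $\bbe^\T\bal w=0$ for some $\bbe\in\B$. Hence
\[
w=(I_m+\bbe^\T\bal)^t w\to0\quad\text{as }t\to\infty,
\]
by \eqref{eq:prod}. It follows that $\bx=\bx'$, and so $z=z'$ by \ref{m1}.

\medskip
By (iii) and (iv), the continuous map $\chi$ is a bijection with continuous inverse $\sigma$.
\end{proof}

\section{Proofs of the corollaries}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
Since every $f_i(0)=0$ and $\alpha$ has full column rank, $F(0)=0$. Hence $\|\bxi_0(y)\|\leq(1+\bar b\|\bar\alpha_\perp\|)\|y\|$. As $\chi^{-1}=\sigma$, summing the increments in \eqref{eq:three} gives
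\[
\|f_0(z_t(y))-f_0(\chi^{-1}(y))\|\leq\sum_{s=t}^\infty\|\bal\bxi_s(y)\|\leq\frac{C\|\bal\|(1+\bar b\|\bar\alpha_\perp\|)}{1-\lambda}\,\lambda^t\|y\|.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hilbert}]
Since $\alpha_\perp$ is bounded below, $\alpha_\perp^\T\alpha_\perp$ has a bounded inverse, and $\bar\alpha_\perp$ is a bounded operator. The kernel of $\alpha_\perp^\T$ is the orthogonal complement of the range of $\alpha_\perp$, which is the range of $\alpha$, so \eqref{eq:ker} holds. Apart from these facts and \eqref{eq:prod}, the only property of the underlying normed spaces used in Appendix~\ref{app:main} is completeness, in step (iii). That proof therefore applies unchanged.
\end{proof}

\end{document}
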